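# Asynchronous Federated Contextual Linear Bandits without a Server: Simple Algorithms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study asynchronous federated contextual linear bandits with no central server. There are $M$ agents, which come online in an adaptively chosen order and can only leave one-way messages for each other. We propose `GossipLinUCB`, in which every agent periodically sends what it knows to one random peer. In every dimension $d$ it attains the centralized regret $\tilde O(d\sqrt T)$ with $M^2$ messages, whereas the best published bound, $\tilde O(dM^2)$, requires a server. We prove that this is optimal among serverless protocols. More generally, with $C$ messages, latency $\tau\le T$ and $T\ge 16d^2M^2$ rounds, the minimax regret is
$$\tilde\Theta\Big(d\sqrt T+dM\sqrt{T/(M+C)}+d\sqrt{M\tau}\Big).$$
When messages must follow the edges of a graph with independence number $\alpha$, a second algorithm attains the minimax regret $\tilde\Theta(d\sqrt{\alpha T})$ for large $T$ and zero latency. Its number of messages is polylogarithmic in $T$.

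## 1 Introduction

In federated contextual linear bandits, many agents face the same unknown linear reward function. They aim to match the regret $\tilde O(d\sqrt T)$ of one learner that sees all the data (Abbasi-Yadkori et al., 2011), while communicating rarely. Early protocols made all agents act in lockstep (Korda et al., 2016; Wang et al., 2020). He et al. (2022a) gave a fully asynchronous protocol, `FedLinUCB`, that lets agents go offline at will. It reaches the centralized regret with $\tilde O(dM^2)$ messages.

However, `FedLinUCB` needs one party that is never offline, namely the server. He et al. (2022a) asked what can be done in a peer-to-peer (P2P) network. They also asked for the true communication complexity, since their lower bound is only $\tilde\Omega(M)$. The usual ways to replace a server do not help here. An elected leader can be kept offline forever, and so can a majority of the agents, so no request is sure to be answered. Broadcasting every upload works, but costs $\tilde O(dM^3)$ messages.

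In this work we remove the server, and we determine the communication complexity of the resulting problem up to logarithmic factors. The optimal protocol needs no trigger and no reply. After every $\ell$ of its own rounds, an agent forwards its statistics to one uniformly random peer.

The main difficulty is selection bias. Participation may depend on past rewards, so the data that reach an agent are a censored sample. He et al. (2022a) met this effect in their analysis, as an ill-defined filtration. We show that without a server it limits every protocol. The environment can erase a batch of rewards by keeping offline everyone who has heard of it, and this forces order $M^2$ messages even when $d=1$.

**Main contributions.**

- We propose `GossipLinUCB`, which has regret $\tilde O(d\sqrt T+dM\sqrt{T/C}+d\sqrt{M\tau})$ with $C\le T$ one-way messages (Theorem 5.1). Thus $M^2$ messages suffice for the centralized regret, and latency up to $T/M$ costs nothing.
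- We prove a matching lower bound for every dimension and every budget (Theorem 5.3). It covers randomized protocols with messages of unlimited size. To our knowledge, it is the first lower bound for federated linear bandits that is superlinear in $M$.
- For an arbitrary network we propose `MergeLinUCB`, which attains the optimal regret $\tilde O(d\sqrt{\alpha T})$ for large $T$ under reward-dependent participation (Theorem 5.6). It uses $\mathrm{poly}(d,M,\log T)$ messages and does not need to know the topology.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The identity matrix is $I$, and $\preceq$ is the semidefinite order. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors. For a confidence level $\delta\in(0,1)$ we put $\iota=\log(8MT/\delta)$, so that $\iota\ge2$.

## 2 Related Work

**Asynchronous linear bandits with a server.** Li and Wang (2022) let an upload trigger downloads by other agents, and He et al. (2022a) removed this coupling. Both use $\tilde O(dM^2)$ messages. So do Fan et al. (2023), for finite decision sets and data-independent participation. Yang et al. (2026) shorten the messages by sketching. Min et al. (2023) treat linear MDPs and prove an $\Omega(dM)$ lower bound there.

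**Learning in P2P networks.** Korda et al. (2016), Wang et al. (2020), Dubey and Pentland (2020) and Amani et al. (2023) study linear or kernel bandits on networks. In their models every agent acts in every round, so relays are always available. Cesa-Bianchi et al. (2020) study asynchronous full-information learning on a graph. Their bounds involve the independence number for stochastic activations, and the larger clique cover number for adversarial ones.

**Delayed and corrupted feedback.** Our sample weights adapt the uncertainty weights of He et al. (2022b) for corrupted rewards. Our potential argument is a randomized relative of the round-robin reduction of Weinberger and Ordentlich (2002). Schlisselberg et al. (2026) study single-agent linear bandits with loss-dependent delays.

**Gossip and shared coins.** Aspnes and Hurwood (1998) spread information by random reads under an adversarial scheduler. Georgiou et al. (2013) show that an adaptive adversary makes complete gossip expensive. We need only approximate gossip. Quadratic thresholds caused by hidden votes are known in randomized consensus (Aspnes, 1998; Alistarh et al., 2018), and our lower bound is a statistical counterpart of that phenomenon.

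| Network | Result | Regret | Messages |
|---|---|---|---|
| Server | `FedLinUCB` (He et al., 2022a) | $d\sqrt T$ | $dM^2$ |
| Server | Lower bound (He et al., 2022a) | $d\sqrt T$ | at least $M$ |
| Complete P2P | `FedLinUCB` with broadcast | $d\sqrt T$ | $dM^3$ |
| Complete P2P | `GossipLinUCB` (Theorem 5.1) | $d\sqrt T$ | $M^2$ |
| Complete P2P | Lower bound (Theorem 5.3) | $d\sqrt T$ | at least $M^2$ |
| Any P2P | `MergeLinUCB` (Theorem 5.6) | $d\sqrt{\alpha T}$ | $\alpha d^2\Delta^3$ |

Table 1: Fully asynchronous results for large $T$, without logarithmic factors. Here $\Delta$ is the maximum degree plus one.

## 3 Preliminaries

**Federated contextual linear bandits.** In round $t\in[T]$, the environment activates an agent $m_t\in[M]$ and shows it a nonempty compact set $D_t\subset\mathbb R^d$. The agent plays $x_t\in D_t$ and observes $r_t=\langle x_t,\theta^*\rangle+\eta_t$.

The environment is adaptive. It knows $\theta^*$, the algorithm and the entire past, but not future coin tosses. Let $\mathcal F_t$ be generated by everything up to and including the choice of $x_t$.

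**Assumption 3.1.** We have $\|\theta^*\|_2\le1$, and $\|x\|_2\le1$ for all $x\in D_t$. Moreover, $\mathbb E[e^{\lambda\eta_t}\mid\mathcal F_t]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

**Learning objective.** The agents minimize
$$\mathrm{Regret}(T)=\sum_{t=1}^T\max_{x\in D_t}\langle x-x_t,\theta^*\rangle .$$

**Communication model.** The agents are the vertices of an undirected graph $G$, which is complete unless stated otherwise. The active agent reads its inbox before playing. After seeing its reward, it may send messages to neighbors. Inactive agents neither compute nor send.

A message sent in round $s$ reaches the recipient's inbox by the start of round $s+\tau+1$, at a time chosen by the environment. We call the integer $\tau\ge0$ the *latency*. The *communication complexity* is the total number of messages, each of which has one recipient.

## 4 The Proposed Algorithms

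### 4.1 Complete networks

Each agent cuts its own rounds into *batches* of length $\ell$. It stores a *table* with one record $(n,A,y)$ per agent. The record holds the weighted Gram matrix $A$ and reward vector $y$ of that agent's first $n$ batches.

> **Algorithm 1** `GossipLinUCB`, with parameters $\ell,N,\beta$
>
> All records start at zero. In round $t$, the active agent does the following.
>
> 1. **Read.** For each agent, keep the record with the largest $n$ among the own table and the tables in the inbox.
> 2. **Open.** If no own batch is open, open one. Set $V\leftarrow dI+\frac1N\sum A$ and $b\leftarrow\frac1N\sum y$, summing over the table.
> 3. **Play.** Choose $x_t\in\arg\max_{x\in D_t}\langle V^{-1}b,x\rangle+\beta\|x\|_{V^{-1}}$ and observe $r_t$.
> 4. **Update.** Let $\omega_t=\min\{N,\ \sqrt{d/\ell}\,/\|x_t\|_{V^{-1}}\}$. Set $V\leftarrow V+\omega_tx_tx_t^\top$ and $b\leftarrow b+\omega_tr_tx_t$.
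> 5. **Gossip.** If the batch has $\ell$ rounds, close it. Add $(1,\sum\omega_sx_sx_s^\top,\sum\omega_sr_sx_s)$, summed over the batch, to the own record. Send the table to a uniformly random agent $\pi_t\in[M]$.

The variables $V$ and $b$ are private to each agent, and $\omega_t=N$ if $x_t=0$.

The parameter $N$ will bound the number of batches that an agent has not heard of. An agent counts its open batch $N$ times more heavily than closed ones, so its fresh data stand in for the missing batches. The cap in Step 4 keeps the noise of each batch small, which limits what the environment gains by hiding it.

### 4.2 Arbitrary networks

On a general graph, an agent can miss arbitrarily much data from non-neighbors, so relayed data may be heavily biased. Our second algorithm therefore adds new data only from direct neighbors. It takes over a neighbor's statistics only when the gain in determinant pays a fixed penalty.

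Agent $m$ holds a state $z_m=(\Sigma_m,b_m,k_m)$, initially $(I,0,0)$. The *score* of a state $z=(\Sigma,b,k)$ is
$$\Phi(z)=\log\det\Sigma-k.$$
Let $\Gamma(m)$ consist of $m$ and its neighbors, and let $\Delta=\max_m|\Gamma(m)|$.

> **Algorithm 2** `MergeLinUCB`, with parameters $a,\beta$ and $\kappa=600$
>
> The active agent $m$ first handles its messages in order of arrival.
>
> - **Announcement $(j,z^j)$.** Let $\bar z$ be whichever of $z^j+(0,0,1)$ and $\frac12(z^j+z_m)+(0,0,1)$ has the larger score. If $\Phi(\bar z)\ge\Phi(z_m)+1$, *merge*: set $z_m\leftarrow\bar z$ and cancel all subscriptions. Otherwise, *subscribe* to batch $j$ if $\Sigma_m/\kappa\preceq\Sigma^j\preceq\kappa\Sigma_m$.
> - **Report $(j,L,y)$.** If subscribed to $j$, set $z_m\leftarrow z_m+(L,y,0)$.
>
> It then does the following.
>
> 1. If no own batch is open, open a batch $j$ with snapshot $z^j=(\Sigma^j,b^j,k^j)\leftarrow z_m$. Announce $(j,z^j)$ to $\Gamma(m)$.
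> 2. Play $x_t\in\arg\max_{x\in D_t}\langle(\Sigma^j)^{-1}b^j,x\rangle+\beta\|x\|_{(\Sigma^j)^{-1}}$ and observe $r_t$.
> 3. If $\sum_{s\in j}\|x_s\|^2_{(\Sigma^j)^{-1}}\ge a$, close the batch. Report $(j,\sum_{s\in j}x_sx_s^\top,\sum_{s\in j}r_sx_s)$ to $\Gamma(m)$.

## 5 Theoretical Results

Assumption 3.1 is in force throughout.

**Theorem 5.1.** Let $G$ be complete and let $\ell\ge1$ be an integer. Set
$$N=\big\lceil(3M\iota+\tau/\ell)\log_2(2M)\big\rceil,\qquad\beta=43\sqrt{d\iota}.$$
Then Algorithm 1 sends at most $T/\ell$ messages, and with probability at least $1-\delta$,
$$\mathrm{Regret}(T)\le211\,d\iota\sqrt T+516\,dN\iota^{3/2}\sqrt\ell .$$

**Remark 5.2.** For $1\le C\le T$, take $\ell=\lceil\max\{T/C,\tau/M\}\rceil$. This uses at most $C$ messages and gives regret $\tilde O(d\sqrt T+dM\sqrt{T/C}+d\sqrt{M\tau})$. For $\tau=0$ and any $T$, the choice $\ell=\lceil T/M^2\rceil$ gives regret $\tilde O(d\sqrt T+dM)$ with at most $M^2$ messages. Up to logarithms, this is the regret bound of `FedLinUCB`.

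In the next theorem, the agents may know $G$ and the round index, share random bits, and send messages of any size.

**Theorem 5.3.** There is an absolute constant $c>0$ with the following property. Let $G$ have independence number $\alpha$, and let $T\ge16d^2M^2$, $\tau\le T$ and $C\ge0$. Suppose an algorithm sends at most $C$ messages in expectation in every environment. Then in some environment,
$$\mathbb E[\mathrm{Regret}(T)]\ge c\Big(d\sqrt{\alpha T}+dM\sqrt{\tfrac{T}{M+C}}+d\sqrt{M\tau}\Big).$$

**Corollary 5.4.** On the complete network, for $T\ge16d^2M^2$, $\tau\le T$ and every $C\ge0$, the minimax expected regret is
$$\tilde\Theta\Big(d\sqrt T+dM\sqrt{\tfrac{T}{M+C}}+d\sqrt{M\tau}\Big).$$

*Proof.* The lower bound is Theorem 5.3 with $\alpha=1$. For $C\ge M$, apply Remark 5.2 with budget $\min\{C,M^2\}$ and $\delta=1/T$. For $C<M$, let each agent run `OFUL` (Abbasi-Yadkori et al., 2011) alone. An agent with $T_m$ rounds has regret $\tilde O(d\sqrt{T_m})$, so the total is $\tilde O(d\sqrt{MT})$. ∎

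**Remark 5.5.** Regret at most $\rho d\sqrt T$ requires $M+C\ge c^2M^2/\rho^2$. Hence centralized regret without a server takes $\tilde\Theta(M^2)$ messages in every dimension.

The first term of Theorem 5.3 is attained on every network.

**Theorem 5.6.** Let $G$ be arbitrary and $\tau=0$. Set $\beta=4\iota\sqrt d$ and $a=1/(\kappa\Delta^2\beta^2)$. With probability at least $1-\delta$, Algorithm 2 satisfies
$$\mathrm{Regret}(T)=O\big(d\iota^{3/2}\sqrt{\alpha T}+\alpha d^2\Delta^2\iota^3\big).$$
It always sends $O(\alpha d^2\Delta^3\iota^3)$ messages.

Theorems 5.3 and 5.6 are proved in Appendices C and D.

## 6 Overview of the Proof

We prove Theorem 5.1 from four lemmas, whose proofs are in Appendix B.

Number the batches of all agents in the order in which they are opened. Let $K_j\subseteq[j-1]$ be the set of batches in the owner's table when batch $j$ is opened. Let $U_j=[j-1]\setminus K_j$ be the set of *missing* batches. Define
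$$L_j=\sum_{t\in j}\omega_tx_tx_t^\top,\qquad u_j=\sum_{t\in j}\omega_t\eta_tx_t,\qquad\Sigma_j=dI+\frac1N\sum_{i\in K_j}L_i .$$
Tables are always forwarded whole, so a table that contains batch $i$ also contains $K_i$. Therefore
$$i\in K_j\quad\Longrightarrow\quad\Sigma_i\preceq\Sigma_j.\tag{6.1}$$

Let $V_t,b_t$ be the values used in Step 3 of round $t$, and let $V_t^+=V_t+\omega_tx_tx_t^\top$. Let $u_t^{\rm loc}$ be the sum of $\omega_s\eta_sx_s$ over the rounds $s\le t$ in the batch of $t$.

### 6.1 Analysis for communication

Each message closes a batch of $\ell$ rounds, so there are at most $T/\ell$ messages. Although the environment sees where they go, it cannot hide much.

**Lemma 6.1 (Few missing batches).** With probability at least $1-\delta/3$, we have $|U_j|\le N-1$ for all $j$.

The proof goes backward in time and follows the set of agents whose knowledge reaches batch $j$. This set doubles after every $O(M\iota+\tau/\ell)$ missing batches.

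### 6.2 Analysis for regret upper bound

**Lemma 6.2 (Local concentration).** With probability at least $1-\delta/3$, we have $\|u_t^{\rm loc}\|_{(V_t^+)^{-1}}\le2\sqrt{d\iota}$ for all $t$.

The set $K_j$ depends on the noise, so $\sum_{i\in K_j}u_i$ is not a martingale. He et al. (2022a) write such a sum as all the noise minus the missing noise. That requires the missing Gram matrix to be comparable to the known one or smaller, and here it can be far larger. We instead truncate each batch at a predictable time that depends on the direction being tested.

**Lemma 6.3 (Concentration under censoring).** There is an event of probability at least $1-\delta/3$ on which the conclusions of Lemmas 6.1 and 6.2 imply
$$\Big\|\frac1N\sum_{i\in K_j}u_i\Big\|_{\Sigma_j^{-1}}\le40\sqrt{d\iota}\qquad\text{for all }j.$$

The last lemma is deterministic. It makes the number of messages independent of $d$.

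**Lemma 6.4 (Potential with missing batches).** If $|U_j|\le N-1$ for all $j$, then
$$\sum_{t=1}^T\omega_t\|x_t\|^2_{V_t^{-1}}\le6Nd\iota .$$

*Proof of Theorem 5.1.* Work on the intersection of the three events. For a round $t$ in batch $j$,
$$b_t-V_t\theta^*=-d\theta^*+\frac1N\sum_{i\in K_j}u_i+\sum_{s\in j,\,s<t}\omega_s\eta_sx_s .$$
We have $V_t\succeq\Sigma_j\succeq dI$. So the three terms have $V_t^{-1}$-norm at most $\sqrt d$, $40\sqrt{d\iota}$ and $2\sqrt{d\iota}$. Hence $\|V_t^{-1}b_t-\theta^*\|_{V_t}\le\beta$. By optimism, the regret in round $t$ is at most $2\beta\|x_t\|_{V_t^{-1}}$.

For the rounds with $\omega_t=N$, Lemma 6.4 and the Cauchy–Schwarz inequality give
$$\sum_{t:\,\omega_t=N}\|x_t\|_{V_t^{-1}}\le\sqrt{6dT\iota}.\tag{6.2}$$
In every other round, $\omega_t\|x_t\|^2_{V_t^{-1}}=\sqrt{d/\ell}\,\|x_t\|_{V_t^{-1}}$. So Lemma 6.4 gives
$$\sum_{t:\,\omega_t<N}\|x_t\|_{V_t^{-1}}\le6N\iota\sqrt{d\ell}.$$
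Add the two bounds and multiply by $2\beta=86\sqrt{d\iota}$. ∎

## 7 Conclusion and Future Work

We determined the trade-off between regret, messages and latency for asynchronous linear bandits on a complete P2P network. Random gossip is optimal up to logarithmic factors, and centralized regret takes $\tilde\Theta(M^2)$ messages. On a general network we determined the minimax regret for large $T$, but we do not claim that the message bound of Theorem 5.6 is tight. Finding the right bound for each graph remains open. So does the serverless complexity for $M>d$ when the environment cannot see the agents' internal states.

## Appendix A Further Discussions

**Comparison with He et al. (2022a).** Algorithm 1 needs no server, tolerates latency, and sends fewer messages than `FedLinUCB` by a factor of $d$. In exchange, each message holds $O(Md^2)$ numbers instead of $O(d^2)$. The local policy also changes in every round, so the switching cost is not low. Theorem 5.3 uses the fact that every recipient can be kept offline. It makes no claim about protocols with a server.

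**Networks covered by cliques.** Let $\tau=0$, and suppose $G$ is partitioned into $\chi$ cliques. Run Algorithm 1 in each clique with a common $\ell$ and confidence level $\delta/\chi$. In (6.2), $T$ can be replaced by the number of rounds played in the clique. Summing over cliques gives regret $\tilde O(d\sqrt{\chi T}+dM\sqrt\ell)$ with at most $T/\ell$ messages. Hence Theorem 5.3 is tight for every $C$ whenever $\chi=\tilde O(\alpha)$. This includes all perfect graphs.

## Appendix B Missing Proofs in Section 6

### B.1 Proof of Lemma 6.1

Call a round *closing* if a batch is closed in it.

**A union bound.** A *pattern of size* $k\ge1$ consists of:

- a set $A$ of $k$ agents;
- a function $g:[M]\to\{0,\dots,T\}$ with at most $k$ nonzero values;
- a round $s_0$.

There are at most $T(2M^2T)^k$ such patterns. A closing round $s\ge s_0$ is *eligible* for the pattern if $m_s\notin A$ and $s>g(m_s)$. Eligibility is decided before $\pi_s$ is drawn.

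Let $n=\lceil2M\iota\rceil$. The pattern *fails* if it has at least $n$ eligible rounds and the first $n$ of them all have $\pi_s\notin A$. This has probability at most $(1-k/M)^n\le e^{-2k\iota}$. So some pattern fails with probability at most
$$T\sum_{k\ge1}\big(\delta^2/(32T)\big)^k\le\delta/3 .$$
Assume from now on that no pattern fails.

**One backward stage.** Let $I_m(s)$ be the set of batches in the table or inbox of agent $m$ at the start of round $s$. It grows with $s$. A message sent in round $s$ contains $I_{m_s}(s)$ and the batch just closed.

Fix a batch $j$, opened in round $t$. Call a pair $(A,s')$ *covered* if $I_m(s')\subseteq K_j$ for all $m\in A$. The pair $(\{m_t\},t)$ is covered.

Given a covered pair $(A,s')$, scan the rounds $s=s'-\tau-1,\ s'-\tau-2,\dots,1$. Suppose $s$ is closing, $m_s\notin A$, $\pi_s\in A$, and $m_s$ is not yet marked. Then mark $m_s$ and set $g(m_s)=s$. Stop early if $|A|$ agents have been marked. Let $s_0$ be the last round scanned, and let $g=0$ on unmarked agents.

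The message that a marked agent $m$ sends in round $g(m)$ reaches $A$ by round $s'$. Its content therefore lies in $K_j$.

Consider a batch of $U_j$ closed in a scanned round $s$. Its owner is not in $A$, because $(A,s')$ is covered. Also $s>g(m_s)$, by the previous paragraph. So $s$ is eligible for the pattern $(A,g,s_0)$. By construction, no eligible scanned round has $\pi_s\in A$. The pattern does not fail, so there are at most $n-1\le2M\iota$ such batches.

At most $M+\tau/\ell$ batches are closed in the $\tau$ skipped rounds. Thus the stage accounts for at most $2M\iota+M+\tau/\ell$ missing batches. This also holds if there is nothing to scan.

**Iteration.** If $|A|$ agents were marked, add them to $A$. The enlarged set and $s_0$ form a covered pair, and we repeat. Otherwise all earlier rounds have been accounted for.

The set doubles each time, so there are at most $\log_2(2M)$ stages. At most $M-1$ earlier batches are still open in round $t$. Since $\iota\ge2$,
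$$|U_j|\le(2M\iota+M+\tau/\ell)\log_2(2M)+M-1\le N-1.\qquad∎$$

### B.2 Proof of Lemma 6.2

Fix $j\le T$. For $t$ in batch $j$, put
$$z_t=\omega_tV_t^{-1/2}x_t,\qquad y_t=(V_t^+)^{-1/2}u_t^{\rm loc}.$$
In other rounds put $z_t=0$ and $y_t=y_{t-1}$, with $y_0=0$.

Since $V_t^+\succeq V_t$, we have $\|y_t\|_2\le\|y_{t-1}+\eta_tz_t\|_2$. Step 4 gives $\|z_t\|_2^2\le d/\ell$, so $\sum_t\|z_t\|_2^2\le d$. Apply Lemma E.2 with $a=d$ and $\delta'=\delta/(3T)$, and take a union bound over $j$. ∎

### B.3 Proof of Lemma 6.3

Write $\mu=\sqrt{d\iota}$. Let $\mathcal N$ be a $1/(2\sqrt{d+T})$-net of the Euclidean ball of radius $1/\sqrt d$, with
$$|\mathcal N|\le\big(1+4\sqrt{1+T/d}\big)^d\le(7T)^d .$$

**A truncated martingale.** For $v\in\mathcal N$, call round $s$ *light* if $\|v\|_{V_s^+}\le3$. This event is $\mathcal F_s$-measurable. The light rounds form an initial part of each batch. Define
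$$S_t=\frac1N\sum_{s\le t\text{ light}}\omega_s\eta_s\langle v,x_s\rangle,\qquad Q_t=\frac1N\sum_{s\le t\text{ light}}\omega_s\langle v,x_s\rangle^2 .$$
Since $\omega_s/N\le1$, the process $\exp(\mu S_t-\mu^2Q_t/2)$ is a supermartingale. Also $\log(3|\mathcal N|/\delta)\le2\mu^2$. By Lemma E.1, with probability at least $1-\delta/3$,
$$S_t\le\mu(2+Q_t/2)\qquad\text{for all }t\text{ and all }v\in\mathcal N.\tag{B.1}$$

**Choosing the direction.** Fix $j$, let $t$ be the round before batch $j$ opens, and let $u=\frac1N\sum_{i\in K_j}u_i$. We may assume $u\ne0$.

The vector $v^*=\Sigma_j^{-1}u/\|u\|_{\Sigma_j^{-1}}$ satisfies $\|v^*\|_{\Sigma_j}=1$. Since $dI\preceq\Sigma_j\preceq(d+T)I$, some $v\in\mathcal N$ has $\|v-v^*\|_{\Sigma_j}\le1/2$. Then
$$\|u\|_{\Sigma_j^{-1}}\le2\langle v,u\rangle\qquad\text{and}\qquad\|v\|^2_{\Sigma_j}\le3 .$$
By the definition of $\Sigma_j$ and by (6.1),
$$\sum_{i\in K_j}\|v\|_{L_i}^2\le3N,\qquad\|v\|_{\Sigma_i}^2\le3\quad\text{for }i\in K_j.\tag{B.2}$$

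**Decomposition.** For $i<j$, let $u_i^\circ$ be the sum of $\omega_s\eta_sx_s$ over the light rounds $s\le t$ of batch $i$. Let
$$H=\{i\in K_j:\|v\|_{\Sigma_i+L_i}>3\}.$$
For $i\in K_j\setminus H$ we have $u_i^\circ=u_i$. Therefore
$$\langle v,u\rangle=S_t+\frac1N\sum_{i\in H}\langle v,u_i\rangle-\frac1N\sum_{i\in H\cup U_j}\langle v,u_i^\circ\rangle .$$
We bound the three terms in turn.

*First term.* The light rounds of one batch contribute at most $9/N$ to $Q_t$. By (B.2) and $|U_j|<N$, we get $Q_t\le3+9$. So $S_t\le8\mu$ by (B.1).

*Second term.* By (B.2), every $i\in H$ has $\|v\|_{L_i}^2>6$, and so $|H|\le N/2$. Lemma 6.2 gives
$$\sum_{i\in H}|\langle v,u_i\rangle|\le2\mu\sum_{i\in H}\|v\|_{\Sigma_i+L_i}\le\frac{2\mu}3\sum_{i\in H}\|v\|^2_{\Sigma_i+L_i}\le\frac{2\mu}3(3|H|+3N)\le3\mu N .$$

*Third term.* Apply Lemma 6.2 at the last light round $s\le t$ of batch $i$, if there is one. This gives $|\langle v,u_i^\circ\rangle|\le6\mu$. Since $|H\cup U_j|\le3N/2$, the third term is at most $9\mu$.

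Altogether $\langle v,u\rangle\le20\mu$, which proves the lemma. ∎

### B.4 Proof of Lemma 6.4

Fix the realized history. Let $f_j(A)=\log\det(A+L_j)-\log\det A$. This function is nonnegative, and it is convex by Lemma E.3.

Give each batch an independent uniform color in $[N]$. Let $A_j$ be $dI$ plus the sum of $L_i$ over the batches $i<j$ that have the color of $j$. The sum $\sum_jf_j(A_j)$ telescopes within each color. Since $\sum_j\operatorname{tr}L_j\le NT$, concavity of the logarithm gives
$$\sum_jf_j(A_j)\le Nd\log(1+T/d^2)\le Nd\iota .$$

With probability at least $(1-1/N)^{N-1}\ge1/e$, no batch in $U_j$ has the color of $j$. Conditionally on this event, $A_j$ has mean $\Sigma_j$. Jensen's inequality gives $\mathbb Ef_j(A_j)\ge f_j(\Sigma_j)/e$. Hence
$$\sum_t\log\big(1+\omega_t\|x_t\|^2_{V_t^{-1}}\big)=\sum_jf_j(\Sigma_j)\le eNd\iota .$$

Finally, $\omega_t\|x_t\|^2_{V_t^{-1}}\le\sqrt{d/\ell}\,\|x_t\|_{V_t^{-1}}\le1$, because $V_t\succeq dI$. The inequality $z\le2\log(1+z)$ on $[0,1]$ completes the proof. ∎

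## Appendix C Proof for Lower Bound

It suffices to prove the three terms of Theorem 5.3 separately. Each time we draw $\theta^*$ at random and bound the average regret.

An *idle* round has $D_t=\{0\}$ and reward $0$. Rounds left over at the end are idle. Messages are delivered at once unless stated otherwise. The *state* of an agent is its memory together with its inbox.

### C.1 Isolated agents

We use the standard hypercube instance (Lattimore and Szepesvári, 2020, Section 24.1). The *$(k,n)$-instance* has $n$ rounds, decision set $\{\pm1/\sqrt k\}^k$ and standard Gaussian noise. Its parameter is $\frac12\sqrt{k/n}\,\sigma$, with $\sigma$ uniform in $\{\pm1\}^k$. This parameter has squared norm $k^2/(4n)$.

**Lemma C.1.** On the $(k,n)$-instance, the regret is always at most $k\sqrt n$. A learner that receives no messages, and whose initial state is independent of $\sigma$, has expected regret at least $k\sqrt n/4$.

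*Proof.* Each wrong sign in each round costs $1/\sqrt n$. Flipping one coordinate of $\sigma$ changes the law of the history by a KL divergence of $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So each sign is wrong with probability at least $1/4$. ∎

**The first term.** Let $n=\lfloor T/\alpha\rfloor\ge d^2$. The agents of a maximum independent set play the same $(d,n)$-instance one after another. None receives a message before or during its turn. The regret is at least $\alpha d\sqrt n/4=\Omega(d\sqrt{\alpha T})$.

**The third term.** Let $n=\lfloor\tau/M\rfloor$. If $n<d^2$, then $d\sqrt{M\tau}\le d^2M\le d\sqrt T$, which the first term covers. Otherwise, delay every message as long as allowed, and let all $M$ agents play the same $(d,n)$-instance in turn. Nothing arrives during these rounds. The regret is at least $Md\sqrt n/4=\Omega(d\sqrt{M\tau})$.

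**The second term for $C\le dM/8$.** We apply the isolation argument of Wang et al. (2020) and He et al. (2022a) block by block, as Min et al. (2023) do for MDPs. Put
$$B=\max\{1,\lceil8C/M\rceil\}\le d,\qquad k=\lfloor d/B\rfloor,\qquad n=\lfloor T/(BM)\rfloor .$$
Place independent $(k,n)$-instances on $B$ disjoint blocks of coordinates. Then $\|\theta^*\|_2^2\le d^2M/(2T)\le1$. In phase $i\in[B]$, the agents play instance $i$ one after another.

Let $p_{i,m}$ be the probability that agent $m$ is sent a message in phase $i$ before its turn. Then $\sum_{i,m}p_{i,m}\le C\le BM/8$.

Compare the agent with a copy that has the same coins and noise, but receives no message sent in phase $i$. Lemma C.1 applies to the copy. The two act identically except with probability $p_{i,m}$. So the agent's expected regret in phase $i$ is at least $k\sqrt n\,(1/4-p_{i,m})$.

We sum over $i$ and $m$, and use $kB\ge d/2$ and $BM\le M+8C$. This gives
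$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{BMk\sqrt n}8\ge\frac{dM\sqrt n}{16}=\Omega\Big(dM\sqrt{\tfrac T{M+C}}\Big).$$

### C.2 Censoring

For $C>M^2$, the second term is at most $d\sqrt T$. It remains to treat $dM/8<C\le M^2$. Now there are too many messages to isolate the agents. Instead, the environment censors a few batches, so that the surviving data carry no information about the sign being learned.

**Parameters.** Put
$$J=\lceil8C/d\rceil,\quad n=\Big\lfloor\frac T{dJ}\Big\rfloor,\quad h=\lceil2\sqrt n\rceil,\quad q=\frac M{4J},\quad\varepsilon=\frac q{2h}.$$
Then $M\le J\le16C/d$, $q\le1/4$, $n\ge\max\{d^2,T/(32C)\}$ and $h\le3\sqrt n$. Let $\theta^*=\varepsilon\sigma$, with $\sigma$ uniform in $\{\pm1\}^d$. Its norm is at most $1$.

**The environment.** There are $d$ phases. Each has $J$ slots of $n$ rounds. The environment keeps a set of *banned* agents, which it empties at the start of each phase.

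If all agents are banned, the slot is idle and is given to agent $1$. Otherwise the slot is *live*, and the first unbanned agent is active throughout it.

In a live slot of phase $i$, the decision set is $\{\pm e_i\}$. In each round the environment draws a fresh sign with mean $\sigma_i\varepsilon$. Action $e_i$ earns this sign, and action $-e_i$ earns its negative. Assumption 3.1 holds by Hoeffding's lemma. Once the signs drawn in the slot sum to $\pm h$, its remaining rounds are idle.

Let $\xi$ be the resulting stopped sequence of signs, and let $S(\xi)$ be its sum. Let $P_\pm$ be its law when $\sigma_i=\pm1$. This law does not depend on the agent's actions or coins. We have $P_-(\xi)=P_+(-\xi)$, and
$$\frac{P_{-\sigma_i}(\xi)}{P_{\sigma_i}(\xi)}=\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{\sigma_iS(\xi)}\ge(1-2\varepsilon)^h\ge1-q.\tag{C.1}$$

After the slot, the environment *accepts* it with probability $\min\{1,P_{-\sigma_i}(\xi)/P_{\sigma_i}(\xi)\}$.

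If it rejects, it privately simulates the agent from its state at the start of the slot, with signs $-\xi$ and fresh coins. It then bans the agent, the recipients of its real messages, and the recipients of its simulated messages. The last group is needed because an agent could encode its rewards in its choice of recipients.

**A coupling.** Fix a phase $i$ and condition on the history before it, which is independent of $\sigma_i$. We couple the two worlds $\sigma_i=+1$ and $\sigma_i=-1$ so that the following invariant holds at the start of every slot:

> The banned sets agree, and every unbanned agent has the same state in both worlds.

For a live slot, draw $\xi\sim P_+$ and the acceptance decision of world $+$. Independently draw two coin sequences $\zeta$ and $\zeta'$.

- On acceptance, both worlds run the agent on $(\xi,\zeta)$ and accept.
- On rejection, both worlds reject. World $+$ runs $(\xi,\zeta)$ and simulates $(-\xi,\zeta')$. World $-$ runs $(-\xi,\zeta')$ and simulates $(\xi,\zeta)$.

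World $+$ has the correct law by construction. In world $-$, a sequence $\xi'$ is run and accepted with probability $\min\{P_+(\xi'),P_-(\xi')\}$. It is run and rejected with probability
$$\big(P_+(-\xi')-P_-(-\xi')\big)_+=\big(P_-(\xi')-P_+(\xi')\big)_+ .$$
So world $-$ also has the correct law.

An accepted slot clearly preserves the invariant. A rejected slot bans the same agents in both worlds. These include every agent whose state changed in either world, so the invariant is preserved in this case too.

**Few agents are banned.** Let $c^\pm$ be the number of real messages in a live slot in world $\pm$. A rejection bans at most $1+c^++c^-$ agents.

By (C.1), in each world the probability of rejection given the real run is at most $q$. So the expected number of agents banned in the slot is at most $q(1+\mathbb Ec^++\mathbb Ec^-)$.

Now average over the earlier history. Let $C_i$ be the expected number of messages in phase $i$, so that $\sum_iC_i\le C$. Let $p_i$ be the probability that all agents become banned in phase $i$. Markov's inequality gives $p_i\le q(J+2C_i)/M$. Hence
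$$\sum_{i=1}^dp_i\le\frac14\Big(d+\frac{2C}J\Big)\le\frac{5d}{16}.\tag{C.2}$$

**The regret.** We have $n\varepsilon\le h/32$. By Kolmogorov's inequality, the partial sums in a live slot reach $\pm h$ with probability at most $n/(31h/32)^2<1/3$. So with probability at least $\frac23(1-q)\ge\frac12$, a live slot is accepted and has no idle round.

In such a slot the two worlds play the same $n$ actions. Each action costs $2\varepsilon$ in exactly one of the worlds. Each slot of phase $i$ is live with probability at least $1-p_i$. By (C.2),
$$\mathbb E[\mathrm{Regret}(T)]\ge\sum_{i=1}^dJ(1-p_i)\frac{n\varepsilon}2\ge\frac{dJn\varepsilon}3=\frac{dMn}{24h}\ge\frac{dM}{72}\sqrt{\frac T{32C}} .$$
This completes the proof of Theorem 5.3. ∎

## Appendix D Proof for Arbitrary Networks

Message handling in Algorithm 2 is deterministic, and $\tau=0$. So we may imagine that every announcement is handled before the reward of its round is drawn, and every report at the end of its round. This does not change any snapshot.

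Each agent's score starts at $0$ and never decreases. By induction, every matrix $\Sigma_m$ lies between $I$ and $I$ plus the Gram matrix of all closed batches. Hence every state satisfies
$$0\le k\le\log\det\Sigma\le d\iota.\tag{D.1}$$

### D.1 Confidence bound

For a state $(\Sigma,b,k)$ put $w=b-\Sigma\theta^*$.

**Lemma D.1.** With probability at least $1-\delta$, every state held by any agent satisfies $\|w\|_{\Sigma^{-1}}\le\beta$.

*Proof.* Let $\Psi(\Sigma,w)=\|w\|^2_{\Sigma^{-1}}-\log\det\Sigma$. This function is jointly convex.

An agent's merges divide time into *epochs*. There are at most $2MT$ epochs in all. Consider one that starts at $(\Sigma_0,w_0)$. Define
$$\tilde\Sigma=\Sigma_0+\sum x_sx_s^\top,\qquad\tilde w=w_0+\sum\eta_sx_s .$$
The sums run over all rounds played so far in batches to which the agent subscribed during this epoch, whether reported or not. Membership of round $s$ is decided before $\eta_s$ is drawn.

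For each fixed $v$, the process $\exp(\langle v,\tilde w\rangle-\|v\|^2_{\tilde\Sigma}/2)$ is therefore a supermartingale. Integrating over $v\in\mathbb R^d$ shows that $\exp(\Psi(\tilde\Sigma,\tilde w)/2)$ is one too, as in Abbasi-Yadkori et al. (2011). Apply Lemma E.1 conditionally on the start of the epoch. Except with probability $e^{-\iota}$, throughout the epoch,
$$\Psi(\tilde\Sigma,\tilde w)\le\Psi(\Sigma_0,w_0)+2\iota.\tag{D.2}$$

Next apply Lemma E.2 to a batch $j$. Except with probability $\sqrt2e^{-\iota}$, as long as the batch remains open,
$$\Big\|\sum_{s\in j\text{ so far}}\eta_sx_s\Big\|^2_{(\Sigma^j)^{-1}}\le4a\iota.\tag{D.3}$$
By a union bound, (D.2) and (D.3) hold for all epochs and batches with probability at least $1-\delta$.

We prove two claims by induction on time:

1. At the start of an epoch, $\Psi\le1+8\iota k$.
2. During an epoch, $\Psi\le1+8\iota(k+1)$.

The initial state has $\Psi\le1$. A merge takes a convex combination of two earlier states and then adds $1$ to $k$. So claim 1 follows from claim 2 at earlier times, by convexity.

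For claim 2, note that $(\tilde\Sigma,\tilde w)$ differs from the actual $(\Sigma,w)$ by at most $\Delta$ open batches. Each of them has $\Sigma^j\preceq\kappa\Sigma$. The closing rule and (D.3) give
$$\operatorname{tr}\big(\Sigma^{-1}(\tilde\Sigma-\Sigma)\big)\le\Delta\kappa a\le\beta^{-2},\qquad\|\tilde w-w\|_{\Sigma^{-1}}\le\Delta\sqrt{4\kappa a\iota}=\frac{2\sqrt\iota}\beta .$$
In particular, $\tilde\Sigma\preceq(1+\beta^{-2})\Sigma$ and $\log\det\tilde\Sigma\le\log\det\Sigma+1$.

Let $Z=\|\tilde w\|^2_{\tilde\Sigma^{-1}}$. By claim 1, (D.1) and (D.2),
$$Z\le2+8d\iota^2+2\iota+d\iota\le10d\iota^2 .$$
Hence $\|\tilde w\|^2_{\Sigma^{-1}}\le Z+1\le\beta^2$. The triangle inequality now gives
$$\|w\|^2_{\Sigma^{-1}}\le Z+2+4\sqrt\iota\le\beta^2 .$$
This is the bound in the lemma. It also yields
$$\Psi(\Sigma,w)\le\Psi(\tilde\Sigma,\tilde w)+3+4\sqrt\iota\le\Psi(\Sigma_0,w_0)+8\iota,$$
which proves claim 2. ∎

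### D.2 Number of batches

**Lemma D.2.** The total number of batches is $O(\alpha d\iota/a)$.

*Proof.* Put batch $j$ in *layer* $\lfloor\Phi(z^j)\rfloor$. By (D.1) there are at most $d\iota+1$ layers.

Fix a batch $j'$ of agent $m$ in layer $i$. Its *predecessors* are the earlier batches in layer $i$ that belong to agents in $\Gamma(m)$. We show that there are $O(1/a)$ predecessors.

Consider the window from just after $m$ handles the announcement of the first predecessor until it opens $j'$. That announcement offers a candidate with score at least $i-1$. So $i-2<\Phi(z_m)<i+1$ throughout the window. In particular, $m$ merges at most twice in it.

Every later predecessor $j$ causes a merge or a subscription. Indeed, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma_m^{-1}\Sigma^j$. The averaged candidate has score
$$\frac{\Phi(z^j)+\Phi(z_m)}2-1+\sum_{p=1}^d\log\frac{1+\lambda_p}{2\sqrt{\lambda_p}} .$$
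Every summand is nonnegative. If some $\lambda_p$ lies outside $[1/\kappa,\kappa]$, the sum exceeds $\log(\sqrt\kappa/2)>5/2$. Since $\Phi(z^j)>\Phi(z_m)-1$, the agent then merges.

Among the subscribed predecessors, at most $2\Delta$ are cancelled while open. At most $\Delta$ are still open at the end of the window. The rest are added to $z_m$.

Between such a subscription and the addition, $\Sigma_m$ only grows, and its log-determinant grows by less than $3$. So $\Sigma_m\preceq e^3\kappa\Sigma^j$ just before the addition. The reported matrix $L$ therefore raises the score by at least
$$\log\big(1+\operatorname{tr}(\Sigma_m^{-1}L)\big)\ge\log\Big(1+\frac a{e^3\kappa}\Big)\ge\frac a{2e^3\kappa}.$$
The number of predecessors is thus at most $3+3\Delta+6e^3\kappa/a=O(1/a)$.

Color the batches of a layer greedily in time order, avoiding the colors of predecessors. This uses $O(1/a)$ colors. Batches of one color belong to distinct, pairwise non-adjacent agents, so there are at most $\alpha$ of them. Summing over colors and layers proves the lemma. ∎

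*Proof of Theorem 5.6.* By Lemma D.2, the number of batches is
$$J=O(\alpha d\iota/a)=O(\alpha d^2\Delta^2\iota^3).$$
Each batch costs at most $2\Delta$ messages, which gives the communication bound.

Rounds that close a batch contribute at most $2J$ to the regret. By Lemma D.1 and optimism, any other round $t$ in batch $j$ contributes at most $2\beta\|x_t\|_{(\Sigma^j)^{-1}}$. The squares of these norms sum to at most $aJ$. By the Cauchy–Schwarz inequality,
$$\mathrm{Regret}(T)\le2\beta\sqrt{TaJ}+2J=O\big(d\iota^{3/2}\sqrt{\alpha T}+\alpha d^2\Delta^2\iota^3\big).\qquad∎$$

## Appendix E Auxiliary Lemmas

**Lemma E.1 (Ville's inequality).** If $(W_t)$ is a nonnegative supermartingale with $W_0=1$, then $\mathbb P(\sup_tW_t\ge1/\delta')\le\delta'$.

The next lemma is a variant of known dimension-free martingale bounds (Pinelis, 1994).

**Lemma E.2.** Let $z_t\in\mathbb R^d$ be $\mathcal F_t$-measurable. Let $y_t\in\mathbb R^d$ be $\mathcal F_{t+1}$-measurable, with $y_0=0$ and $\|y_t\|_2\le\|y_{t-1}+\eta_tz_t\|_2$. Fix $a>0$. With probability at least $1-\delta'$,
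$$\|y_t\|_2^2\le4a\log(\sqrt2/\delta')\qquad\text{for all }t\text{ with }\sum_{s\le t}\|z_s\|_2^2\le a .$$

*Proof.* Let $q_t=a+\sum_{s\le t}\|z_s\|_2^2$. For a standard Gaussian vector $g$, we have $e^{\|y\|_2^2/2}=\mathbb E_ge^{\langle g,y\rangle}$. Hence
$$\mathbb E\big[e^{\|y_t\|_2^2/(2q_t)}\mid\mathcal F_t\big]\le\mathbb E_g\exp\Big(\frac{\langle g,y_{t-1}\rangle}{\sqrt{q_t}}+\frac{\langle g,z_t\rangle^2}{2q_t}\Big)\le\sqrt{\frac{q_t}{q_{t-1}}}\;e^{\|y_{t-1}\|_2^2/(2q_{t-1})}.$$
The last step evaluates the Gaussian integral. It uses that $I-z_tz_t^\top/q_t$ has determinant and least eigenvalue equal to $q_{t-1}/q_t$.

So $\sqrt{a/q_t}\,e^{\|y_t\|_2^2/(2q_t)}$ is a supermartingale that starts at $1$. Apply Lemma E.1 and use $q_t\le2a$. ∎

**Lemma E.3 (Diggavi and Cover, 2001).** For $L\succeq0$, the function $A\mapsto\log\det(A+L)-\log\det A$ is convex on positive definite matrices.

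*Proof.* Let $P=A^{-1}$ and $Q=(A+L)^{-1}$, so that $P\succeq Q\succ0$. The second derivative in a symmetric direction $H$ is
$$\operatorname{tr}(PHPH)-\operatorname{tr}(QHQH)=\operatorname{tr}\big((P-Q)H(P+Q)H\big)\ge0.\qquad∎$$
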